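\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp execution rates for relaxed policies\\ in degenerate controlled diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
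\maketitle

\noindent\textbf{Abstract.}
Continuous-time reinforcement learning designs policies that act at every instant, but an agent can only execute them by choosing actions on a time grid. We determine the exact order of the resulting loss for nonlinear diffusions with bounded smooth data. The drift and the volatility are both controlled, the volatility may degenerate, and no regularity is assumed of policies or value functions. The worst-case loss on a grid of mesh size $h$ is of order $h\ln(1/h)$. The logarithm is necessary: first-order convergence fails for a one-dimensional problem with four actions and $C^\infty$ data. The loss is nevertheless $\cO(h)$ at almost every initial state, and at every initial state where the noise directions of all actions together span the state space. The best general bound previously available was $\cO(h^{1/4})$. We deduce a chattering lemma with optimal rate for arbitrary relaxed controls, and a bound for entropy-regularised policies whose discretisation error does not depend on the regularising weight.

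\medskip
\noindent\textbf{Key words.} Continuous-time reinforcement learning, relaxed control, piecewise constant policy, degenerate diffusion, chattering lemma, entropy regularisation

\medskip
\noindent\textbf{AMS subject classifications.} 93E20, 49L25, 49M25, 60H35

\section{Introduction}

Reinforcement learning (RL) in continuous time is usually formulated with relaxed policies, which attach a distribution over actions to each time and state \cite{WZZ}. No agent can sample from such a policy at every instant. It has to choose an action, hold it for a time $h$, and then choose again. The loss caused by this restriction is paid in every episode, however well the environment has been learnt. Its size therefore decides how often an agent must act to reach a given regret.

\paragraph{Execution of relaxed policies.}
Szpruch, Treetanthiploet and Zhang \cite{STZ} asked how a relaxed policy should be executed, and how execution interacts with the entropy regularising weight. They treated Gaussian policies in linear-quadratic (LQ) models with uncontrolled noise, and showed that resampling the exploration noise on a grid gives an expected error of first order. They also observed that the classical chattering lemma, which covers general models, comes with no rate.

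Beyond the LQ setting, the obstacle is regularity. Optimal policies are typically discontinuous, and Gibbs policies become steep as the regularising weight vanishes. If the noise degenerates, the value function has kinks even when the data are $C^\infty$. This leaves a basic question, which goes back to Krylov's work on piecewise constant controls \cite{K99}: \emph{for a general controlled diffusion with smooth data, is the loss from acting on a grid of first order?}

\paragraph{Main contributions.}
The answer is no, and first order is missed by exactly one logarithm. Let $v(x)$ be the optimal cost from the state $x$, and let $v_h(x)$ be the optimal cost when actions are held for time $h$.
\begin{itemize}
\item For bounded data that are Lipschitz in time and $C^{1,1}$ in space, we prove
\[
0\le v_h(x)-v(x)\le Ch\ln\Big(2+\frac1{\mu(x)+h}\Big),
\qquad \mu(x)=\min_{|e|=1}\max_a|\sigma(0,x,a)^\top e|
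\]
(Theorem \ref{thm:upper}). The loss is thus always $\cO(h\ln(1/h))$. It is $\cO(h)$ if $\mu$ is positive at the initial state, whatever happens later. It is also $\cO(h)$ almost everywhere and locally in $L^1$, with no condition on $\mu$.

\item We show that this bound is sharp jointly in $h$ and $\mu$. We also construct a single $C^\infty$ problem for which first-order convergence fails at a fixed initial state (Theorem \ref{thm:lower}).

\item We prove that every relaxed control can be replaced by one Markov stochastic policy on the grid that reproduces all its smooth costs at the same optimal rate (Theorem \ref{thm:chatter}). The Gibbs policy on the grid with weight $\varrho$ loses $\cO(h\ln(1/h)+\varrho\ln(1/\varrho))$ (Corollary \ref{cor:entropy}).
\end{itemize}

\paragraph{Related works.}
Krylov \cite{K99} proved $v_h-v\le Ch^{1/6}$ for degenerate problems with Lipschitz data. Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $Ch^{1/4}$, which is still the estimate used in recent numerical analysis \cite{BCSW}. They also obtained first order under the assumption that $v_h$ itself is smooth, and noted that it generally is not, even for nondegenerate noise. The first-order result of \cite{RSTZ} for mean field control likewise assumes smoothness of the discrete value function. Our assumptions concern the data only.

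For a fixed stochastic policy, Jia, Ouyang and Zhang \cite{JOZ} proved first-order weak convergence of grid sampling when the policy-averaged coefficients are sufficiently regular. Their constants depend on that regularity. Pham, Zhang and Zhu \cite{PZZ} studied discounted problems with uncontrolled, uniformly elliptic noise and actions in $\R^k$. They bounded the loss of the discrete-time Gibbs policy, used as a continuous-time feedback, by $C(\varrho|\ln\varrho|+\varrho^{-k}h|\ln h|)$. To our knowledge, neither a rate close to one for general degenerate problems nor a smooth counterexample to first order has appeared before.

Our proof follows Krylov's plan of turning $v_h$ into an approximate subsolution of the Bellman equation by mollification \cite{K99,K00}. His shaking of the coefficients is replaced by a sup-convolution \cite{LL}. The derivative flow, and second-derivative bounds along the noise directions, are classical tools for degenerate Bellman equations \cite{K80}. The new ingredients are a positive inversion of the one-step operator and a mollifier whose shape is optimised at each point. The optimisation resembles John's choice of an ellipsoid of maximal volume \cite{John}.

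\paragraph{Organisation of the paper.}
Section \ref{sec:main} states the results. Section \ref{sec:upper} proves the upper bound, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:consequences} the consequences for relaxed policies. Two technical lemmas are proved in the appendix.

\paragraph{Notation.}
We write $|\cdot|$ for Euclidean and Frobenius norms, $GL_d$ for the invertible $d\times d$ matrices, and $\cP(E)$ for the probability measures on $E$. A function $\phi$ is $C$-semiconcave if $\phi-C|\cdot|^2$ is concave. The class $C_b^\infty$ consists of functions whose derivatives of all orders, including order zero, are bounded.

\section{Problem formulation and main results}\label{sec:main}

\subsection{Controlled diffusions and grid policies}

Let $T>0$, let $A$ be a compact metric space, and let $W$ be a $p$-dimensional Brownian motion on a filtered probability space rich enough for independent randomisation. Let $\cA$ be the set of progressively measurable $A$-valued processes. For $\alpha\in\cA$ and $x\in\R^d$, the state and cost are
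\begin{gather*}
\mathrm dX_t=b(t,X_t,\alpha_t)\dd t+\sigma(t,X_t,\alpha_t)\dd W_t,\qquad X_0=x,\\
J(x,\alpha)=\E\Big[\int_0^Tf(t,X_t,\alpha_t)\dd t+g(X_T)\Big].
\end{gather*}
We denote the columns of $\sigma$ by $\sigma_1,\dots,\sigma_p$, and set $\cL^a\phi=b\cdot D\phi+\frac12\tr(\sigma\sigma^\top D^2\phi)$.

\begin{Assumption}\label{H1}
The functions $b,\sigma,f,g$ are continuous, bounded by $C_0$, and $C_0$-Lipschitz in $(t,x)$. The derivatives $D_xb$, $D_x\sigma$ and $Dg$ exist and are $C_0$-Lipschitz in $x$. The function $f$ is $C_0$-semiconcave in $x$.
\end{Assumption}

For $n\in\N$, let $h=T/n$ and $t_k=kh$. Let $\cA_h$ consist of the controls that are constant on each $[t_k,t_{k+1})$. Define
\[
v(x)=\inf_{\alpha\in\cA}J(x,\alpha),\qquad v_h(x)=\inf_{\alpha\in\cA_h}J(x,\alpha).
\]
We write $v(t,x)$ for the value of the unrestricted problem started at time $t$.

\begin{Definition}
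A \emph{grid policy} $\nu^h$ is a sequence of Borel maps $\nu^h_k:\R^d\to\cP(A)$, $0\le k<n$. It is executed by drawing an action from $\nu_k^h(X_{t_k})$ with fresh randomness and holding it on $[t_k,t_{k+1})$. This defines a control in $\cA_h$, whose cost is denoted by $J(x,\nu^h)$.
\end{Definition}

\begin{Definition}
A \emph{relaxed control} $\nu$ from $x$ consists of a filtered probability space, a progressively measurable $\cP(A)$-valued process $(\nu_t)$, and a continuous adapted process $X$ with $X_0=x$, such that $\phi(X_t)-\int_0^t\int_A\cL^a\phi(s,X_s)\nu_s(\mathrm da)\dd s$ is a martingale for all $\phi\in C_b^2(\R^d)$. Its cost is
\[
\widetilde J(x,\nu)=\E\Big[\int_0^T\!\!\int_Af(t,X_t,a)\nu_t(\mathrm da)\dd t+g(X_T)\Big].
\]
\end{Definition}

Every weak solution of the exploratory dynamics of \cite{WZZ} under a measurable policy is a relaxed control. Besides discrete-time dynamic programming, we use two classical facts that hold under (H.\ref{H1}).
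\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The infimum of $\widetilde J(x,\nu)$ over relaxed controls equals $v(x)$ \cite{ENJ}.
\item\label{F2} Let $w$ be a bounded Lipschitz viscosity subsolution of $-\partial_tw-\min_{a}(\cL^aw+f)=0$ on $[0,T)\times\R^d$ with $w(T,\cdot)\le g$. Then $w\le v$ \cite[Chapter V]{FS}, \cite[Chapter 4]{YZ}.
\end{enumerate}

\subsection{The loss from acting on a grid}

Define
\[
\mu(x)=\min_{e\in\R^d,\,|e|=1}\ \max_{a\in A}|\sigma(0,x,a)^\top e|,
\qquad
\ell_h(x)=\ln\Big(2+\frac1{\mu(x)+h}\Big).
\]
Then $\mu(x)>0$ exactly when the vectors $\sigma_j(0,x,a)$, taken over all $j$ and $a$, span $\R^d$. This is much weaker than ellipticity, since each individual action may be degenerate and only the initial point is involved.

\begin{Theorem}\label{thm:upper}
Assume (H.\ref{H1}). There is a constant $C$, depending only on $d,p,T$ and $C_0$, such that the following hold for all $h=T/n$.
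\begin{enumerate}[(1)]
\item For all $x\in\R^d$, \ $0\le v_h(x)-v(x)\le Ch\,\ell_h(x)$.
\item Let $x\in\R^d$ and $M\ge0$ satisfy $v(x+y)+v(x-y)-2v(x)\ge-M|y|^2$ for all $y$. Then $v_h(x)-v(x)\le C(1+M)h$. Such an $M$ exists for almost every $x$.
\item For every unit ball $B\subset\R^d$, \ $\int_B(v_h-v)\dd x\le Ch$.
\end{enumerate}
\end{Theorem}

Additional smoothness does not improve the first bound.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold with $T=1$, $b=0$, $g=0$, four actions, and $\sigma,f$ of class $C_b^\infty$ in $(t,x)$.
\begin{enumerate}[(1)]
\item For every $\mu_0\in[0,1/2]$ and $n\ge8$, there is a problem with $d=1$ and $\mu(0)=\mu_0$ such that $v_h(0)-v(0)\ge ch\,\ell_h(0)$. Each derivative of $\sigma$ and $f$ is bounded uniformly in $\mu_0$ and $n$.
\item There is a problem with $d=2$ such that $\sup_x(v_h(x)-v(x))\ge ch\ln(1/h)$ for all $n$.
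\item There is a problem with $d=1$ such that $v_h(0)-v(0)\ge ch\ln(1/h)$ for infinitely many $n$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Sketched proof of Theorem \ref{thm:upper}]
Ignore the running cost, and let $\cV$ be the space-time generator for one action, with time measured in units of $h$. The grid value function $u$ satisfies $(e^{\cV}-1)u\ge0$, whereas a subsolution needs $\cV u\ge0$. Formally,
\[
\int(\cV u)\,\rho=\int\big((e^{\cV}-1)u\big)\,q,\qquad q=\frac{\cV^*}{e^{\cV^*}-1}\,\rho .
\]
We construct a mollifier $\rho$ for which $q$ is nonnegative, up to a negligible error, whenever $\rho$ is wider than one step of the dynamics.

A round mollifier would need width $\sqrt h$, and would change $u$ by $\sqrt h$ at a kink. However, $u$ has no kink at this scale along the current noise directions, and only in those directions must the mollifier be that wide. We therefore mollify over an ellipsoid with matrix $\Gamma$. We move $\Gamma$ by the derivative flow, which absorbs the linear part of the coefficients, and we optimise over $\Gamma$ with a reward proportional to $h\ln|\det\Gamma|$. The optimal ellipsoid is wide enough for all actions simultaneously. Its axes lie between the orders $h\ln(1/h)$ and $\sqrt h$, and the reward varies by $\cO(h\ln(1/h))$ over this range.
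\end{proof}

\subsection{Execution of an arbitrary relaxed policy}

Fix $b$ and $\sigma$. Let $\mathcal T$ be the set of pairs $(f,g)$ such that both $(f,g)$ and $(-f,-g)$ satisfy (H.\ref{H1}). A superscript records the dependence of costs on $(f,g)$.

\begin{Theorem}\label{thm:chatter}
Let $b$ and $\sigma$ satisfy (H.\ref{H1}), and let $C$ be as in Theorem \ref{thm:upper}. For every $x\in\R^d$, every relaxed control $\nu$ from $x$ and every $h=T/n$, there is a grid policy $\nu^h$ such that
\[
\sup_{(f,g)\in\mathcal T}\big|J^{f,g}(x,\nu^h)-\widetilde J^{f,g}(x,\nu)\big|\le Ch\,\ell_h(x).
\]
\end{Theorem}

The constant does not depend on $\nu$, which may be discontinuous or path-dependent. By Theorem \ref{thm:lower}(1), the rate cannot be improved.

\subsection{Mesh size and entropy regularising weight}

Let $\bar\nu\in\cP(A)$ be a reference measure and let $\varrho>0$. Write $X^{t,x,a}_r$ for the state at time $t+r$ when it starts from $x$ at time $t$ and the action is constantly $a$. Set $\mathsf V_n=g$ and, backwards in $k$,
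\begin{align*}
\mathsf Q_k(x,a)&=\E\Big[\int_0^hf(t_k+r,X_r^{t_k,x,a},a)\dd r+\mathsf V_{k+1}(X_h^{t_k,x,a})\Big],\\
\mathsf V_k(x)&=-\varrho h\ln\int_Ae^{-\mathsf Q_k(x,a)/(\varrho h)}\,\bar\nu(\mathrm da).
\end{align*}
The Gibbs grid policy is $\nu_k^{h,\varrho}(x;\mathrm da)\propto e^{-\mathsf Q_k(x,a)/(\varrho h)}\bar\nu(\mathrm da)$.

\begin{Assumption}\label{H2}
The functions $b,\sigma,f$ are $C_0$-Lipschitz in $a$. Every closed ball of radius $r\le1/2$ in $A$ has $\bar\nu$-measure at least $r^{C_0}$.
\end{Assumption}

With $C_0$ large enough, the second condition holds for the uniform measure on a finite set or on a convex body.

\begin{Corollary}\label{cor:entropy}
Assume (H.\ref{H1}) and (H.\ref{H2}). There is $C$, depending only on $d,p,T$ and $C_0$, such that for all $x\in\R^d$, $h=T/n$ and $\varrho\in(0,1/2]$,
\[
0\le J(x,\nu^{h,\varrho})-v(x)\le C\big(h\,\ell_h(x)+\varrho\ln(1/\varrho)\big).
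\]
\end{Corollary}

For example, take $\varrho_m$ and $h_m$ of order $m^{-1/2}$ in episode $m$. Randomisation and execution then cost $\cO(\sqrt N\ln N)$ in total over $N$ episodes, which is the order of the LQ regret bound in \cite{STZ}.

\subsection{Discussions}

\paragraph{How often must a learner act?}
If a learner uses controls $\alpha^1,\dots,\alpha^N\in\cA_h$, its regret is
\[
\sum_{m=1}^N\big(J(x,\alpha^m)-v_h(x)\big)+N\big(v_h(x)-v(x)\big).
\]
The first term is the regret in a discrete-time problem and is nonnegative. By Theorems \ref{thm:upper} and \ref{thm:lower}(2), order $\sqrt N\ln N$ decisions per episode are sufficient to make the second term $\cO(\sqrt N)$, and are necessary in the worst case. The bound $h^{1/4}$ would call for $N^2$ decisions.

\paragraph{Scope.}
We do not estimate the first term above, which is the cost of learning the model. The policy in Theorem \ref{thm:chatter} depends on $b$ and $\sigma$ and is obtained by duality, so the theorem makes no claim about sampling $\nu$ directly at the grid points. We work with uniform grids, bounded data and compact action sets, so the LQ model is not a special case. Finally, our execution holds the whole action fixed between grid points, as in \cite{JOZ}. The execution in \cite{STZ} holds only the injected noise fixed.

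\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

In this section $C$ depends only on $d,p,T,C_0$ and may change from line to line. Since $v$ and $v_h$ are uniformly bounded, we may assume that $h<1$ is smaller than any given constant with the same dependence.

\subsection{Properties of the grid value function}

Extend $\phi\in\{b,\sigma,f\}$ to all real times by $\phi(t,\cdot)=\phi(T,\cdot)$ for $t>T$ and $\phi(t,\cdot)=(1+t)^+\phi(0,\cdot)$ for $t<0$. This preserves (H.\ref{H1}), up to doubling $C_0$. Controls in $\cA_h$ are now defined on $[0,\infty)$. For $t\in\R$, let $X=X^{t,x,\alpha}$ solve
\[
\mathrm dX_r=b(t+r,X_r,\alpha_r)\dd r+\sigma(t+r,X_r,\alpha_r)\dd W_r,\qquad X_0=x.
\]
Applying It\^o's formula to mollifications of $g$ gives a constant $C_1\le C$ such that, for $0\le r_1\le r_2$,
\begin{equation}\label{eq:terminal}
\Big|\E\Big[\int_{r_1}^{r_2}f(t+r,X_r,\alpha_r)\dd r+g(X_{r_2})-g(X_{r_1})\Big]\Big|\le C_1(r_2-r_1).
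\end{equation}
Let $\bar t$ be the first of $t,t+h,t+2h,\dots$ that is at least $T$, and define
\begin{equation}\label{eq:u0}
u_0(t,x)=\inf_{\alpha\in\cA_h}\E\Big[\int_0^{\bar t-t}f(t+r,X_r,\alpha_r)\dd r+g(X_{\bar t-t})\Big]+C_1(\bar t-T).
\end{equation}
Then $u_0(0,\cdot)=v_h$, $u_0(T,\cdot)=g$ and $|u_0(t,x)|\le C(1+|t|)$. The next lemma is proved in the appendix.

\begin{Lemma}\label{lem:u0}
The function $u_0$ is Borel, and it is $C$-Lipschitz and $C$-semiconcave in $x$. The function $v$ is also $C$-semiconcave. For all $s,t\in\R$, $x\in\R^d$ and $a\in A$,
\begin{gather}
|u_0(t,x)-u_0(s,x)|\le C(|t-s|+h),\label{eq:time}\\
u_0(t,x)\le\E\Big[\int_0^hf(t+r,X_r^{t,x,a},a)\dd r+u_0(t+h,X_h^{t,x,a})\Big].\label{eq:dpp}
\end{gather}
\end{Lemma}

Put $S_t(x,y)=\frac12[u_0(t,x+y)+u_0(t,x-y)]$. The function $y\mapsto S_t(x,y)-C|y|^2$ is even and concave, so
\begin{equation}\label{eq:shrink}
S_t(x,\theta y)\ge S_t(x,y)-C|y|^2,\qquad\theta\in[-1,1].
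\end{equation}
Taking $\theta=0$ bounds $S_t(x,y)-u_0(t,x)$ from above. Along the noise directions there is also a lower bound.

\begin{Lemma}\label{lem:nokink}
For all $t,r\in\R$, $x,y\in\R^d$, $a\in A$ and unit vectors $e\in\R^p$,
\begin{align}
S_t\big(x,r\sigma(t,x,a)e\big)&\ge u_0(t,x)-C(h+r^2),\label{eq:nokink}\\
S_0\big(x,\mu(x)y\big)&\ge v_h(x)-C(h+|y|^2).\label{eq:span}
\end{align}
\end{Lemma}

\begin{proof}
If $|r|\ge1$, then \eqref{eq:nokink} follows from Lipschitz continuity. Otherwise let $s$ be the least positive multiple of $h$ with $s\ge\pi r^2/2$, so that $s\le h+2r^2\le3$. Write $\sigma=\sigma(t,x,a)$. It\^o's isometry gives $\E|X_s^{t,x,a}-x-\sigma W_s|\le Cs$. Iterating \eqref{eq:dpp} and using \eqref{eq:time}, we obtain
\[
u_0(t,x)\le\E\,u_0(t+s,X_s^{t,x,a})+Cs\le\E\,u_0(t,x+\sigma W_s)+Cs.
\]
Given the sign of $e\cdot W_s$, the conditional mean of $W_s$ is $\pm\sqrt{2s/\pi}\,e$. Semiconcavity, Jensen's inequality and \eqref{eq:shrink} therefore yield
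\[
\E\,u_0(t,x+\sigma W_s)\le S_t\big(x,\sqrt{2s/\pi}\,\sigma e\big)+Cs\le S_t(x,r\sigma e)+Cs.
\]
This proves \eqref{eq:nokink}.

The compact set $\{\sigma(0,x,a)e:a\in A,\ |e|=1\}$ has support function at least $\mu(x)|\cdot|$, so its convex hull contains the closed ball of radius $\mu(x)$. Hence $\mu(x)y$ is a convex combination of vectors $|y|\sigma(0,x,a)e$. Now \eqref{eq:span} follows from \eqref{eq:nokink} and the concavity of $S_0(x,\cdot)-C|\cdot|^2$.
\end{proof}

We next transfer \eqref{eq:dpp} to linearised dynamics. Define the Borel function
\[
u(t,x)=\max_{x'\in\R^d}\Big\{u_0(t,x')-\frac{|x'-x|^2}h\Big\}.
\]
Since $u_0$ is $C$-Lipschitz in $x$, so is $u$. For the same reason, every maximiser satisfies $|x'-x|\le Ch$, and $0\le u-u_0\le Ch$.

Fix a base point $(t,x,a)$. Write $b,\sigma_j$ for the coefficients at this point and $b',\sigma_j'$ for their Jacobians in $x$. Let $Y=Y^y$ solve
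\[
\mathrm dY_r=(b+b'Y_r)\dd r+\sum_{j=1}^p(\sigma_j+\sigma_j'Y_r)\dd W_r^j,\qquad Y_0=y.
\]
By semiconcavity, there is a $C$-Lipschitz affine function $F$ with $F(0)=f(t,x,a)$ and $f(t,x+y,a)\le F(y)+C|y|^2$ for all $y$.

\begin{Lemma}\label{lem:linearised}
For all $s\in\R$ and $y\in\R^d$,
\[
u(t+s,x+y)\le\E\Big[\int_0^hF(Y_r^y)\dd r+u(t+s+h,x+Y_h^y)\Big]+C(h^2+s^2+|y|^4).
\]
\end{Lemma}

\begin{proof}
Put $R=h^2+s^2+|y|^4$. Let $x'$ be a maximiser in the definition of $u(t+s,x+y)$. Set $X=X^{t+s,x',a}$ and $\Delta=X-x-Y$, so that $|\Delta_0|\le Ch$. By Taylor's formula, the drift and diffusion coefficients of $\Delta$ on $[0,h]$ are bounded by $C\epsilon_r$, where
\[
\epsilon_r=|\Delta_r|+|s|+h+|Y_r|^2.
\]
We have $\E|Y_r|^4\le C(|y|^4+h^2)$ for $r\le h$. It\^o's formula and Gronwall's lemma then give
\[
\E|\Delta_r|^2\le|\Delta_0|^2+ChR,\qquad\E\,\epsilon_r^2\le CR,\qquad r\le h.
\]
By \eqref{eq:dpp} and the definition of $u$,
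\begin{align*}
u(t+s,x+y)&=u_0(t+s,x')-|\Delta_0|^2/h\\
&\le\E\Big[\int_0^hf(t+s+r,X_r,a)\dd r+u(t+s+h,x+Y_h)\Big]+\frac{\E|\Delta_h|^2-|\Delta_0|^2}h.
\end{align*}
The last term is at most $CR$. Finally, $f(t+s+r,X_r,a)\le F(Y_r)+C\epsilon_r$, and $\int_0^h\E\,\epsilon_r\dd r\le Ch\sqrt R\le CR$.
\end{proof}

\subsection{From one step to the generator}

Write $z=(\tau,\xi)\in\R\times\R^d$ and $\omega(z)=(1+|z|)^{-d-8}$. Integrals without a specified domain are over $z\in\R^{1+d}$. The following mollifier is constructed in the appendix.

\begin{Lemma}\label{lem:kernel}
For every $L\in\N$ there is an entire function $\rho$ on $\mathbb C^{1+d}$ whose restriction to $\R^{1+d}$ is a positive radial Schwartz probability density, and which satisfies
\[
\rho(z)\le C\omega(z)e^{-|z|^2/L},\qquad
|\rho(z+\zeta)|\le Ce^{C(1+|z|/L)|\zeta|}\rho(z)
\]
for all real $z$ and all complex $\zeta$ with $\max_i|\zeta_i|\le2L$. Here $C$ depends only on $d$.
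\end{Lemma}

In particular, the moments of $\rho$ up to order four are bounded uniformly in $L$.

Given affine vector fields $V_0,\dots,V_p$ on $\R^{1+d}$, let $(P_r)$ be the semigroup of the It\^o equation $\mathrm dZ=V_0(Z)\dd r+\sum_{j\ge1}V_j(Z)\dd W^j$. Let $\cV$ be its generator and let $\bar P=\int_0^1P_r\dd r$. The formal adjoint of $\cV$ is
\[
\cV^*\psi=-\sum_i\partial_i(V_0^i\psi)+\frac12\sum_{j\ge1}\sum_{i,l}\partial_i\partial_l(V_j^iV_j^l\psi).
\]

\begin{Proposition}\label{prop:division}
There are $\delta\in(0,1)$ and $C$, depending only on $d$ and $p$, with the following property. Suppose that $L\in\N$, and that $|V_j(0)|\le2\delta$ and $|DV_j|\le\delta/L$ for $0\le j\le p$. Then there is a function $q$ with $0\le q\le2\rho$ such that, for all Borel $\phi$ with $|\phi(z)|\le1+|z|$,
\[
\Big|\int\phi\,\rho-\int(\bar P\phi)\,q\Big|+\Big|\int\phi\,\cV^*\rho-\int(P_1\phi-\phi)\,q\Big|\le Ce^{-L}.
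\]
\end{Proposition}

\begin{proof}
\emph{Step 1: iterates of $\cV^*$.}
The functions $\psi_k=(\cV^*)^k\rho$ are entire, and Schwartz on $\R^{1+d}$. Fix a real $z$, and let $\|\cdot\|_r$ be the supremum norm on the complex polydisc of radius $r$ around $z$. We have $\|V_j\|_{2L}\le C\delta(1+|z|/L)$. Cauchy's estimates give, for entire $\psi$ and $1\le r\le2L$,
\[
\|\cV^*\psi\|_{r-1}\le C\delta(1+|z|/L)^2\|\psi\|_r.
\]
Apply this $k$ times, starting from radius $k$, and bound $\|\rho\|_k$ by Lemma \ref{lem:kernel}. This gives a constant $C_2\ge1$, independent of $\delta$ and $L$, such that
\[
|\psi_k(z)|\le\big(C_2\delta e^{C_2|z|/L}\big)^k\rho(z),\qquad0\le k\le2L.
\]
Set $R=2C_2+1$ and choose $\delta$ so that $C_2\delta e^{C_2R}=1/3$. If $|z|>RL$, then $e^{2C_2|z|-|z|^2/L}\le e^{-|z|}\le e^{-L}$. Hence, for $0\le k\le2L$,
\begin{equation}\label{eq:iterates}
|\psi_k(z)|\le
\begin{cases}
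3^{-k}\rho(z),&|z|\le RL,\\
C3^{-k}e^{-L}\omega(z),&|z|>RL.
\end{cases}
\end{equation}

\emph{Step 2: definition of $q$.}
Let $B_k(\cdot)$ be the Bernoulli polynomials and let $\beta_k=B_k(0)/k!$. Recall that $\beta_0=1$ and that $|B_k|\le k!$ on $[0,1]$. Define
\[
\tilde q=\sum_{k=0}^L\beta_k\psi_k,\qquad q=\tilde q\,\mathbf 1_{\{|z|\le RL\}}.
\]
By \eqref{eq:iterates}, $|\tilde q-\rho|\le\rho/2$ on $\{|z|\le RL\}$, so $0\le q\le2\rho$. Moreover $|q-\tilde q|\le Ce^{-L}\omega$. Since $|P_r\phi(z)|\le C(1+|z|)$ for $r\le1$, it suffices to prove the claimed estimate with $\tilde q$ in place of $q$.

\emph{Step 3: the two estimates.}
Each of the two differences is the integral of $\phi$ against a finite signed measure with finite first moment. We may therefore assume that $\phi\in C_c^\infty$. The solution $Z$ is affine in its starting point, so $P_r\phi$ is smooth with bounded derivatives, and $\partial_rP_r\phi=\cV P_r\phi$. Integration by parts shows that $G(r)=\int(P_r\phi)\rho$ satisfies $G^{(k)}(r)=\int(P_r\phi)\psi_k$.

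For $H\in C^L([0,1])$, the Euler--Maclaurin formula reads
\[
\sum_{k=0}^L\beta_k\int_0^1H^{(k)}(r)\dd r-H(0)=\int_0^1\frac{B_L(1-r)}{L!}H^{(L)}(r)\dd r.
\]
For $H=G$, the left side equals $\int(\bar P\phi)\tilde q-\int\phi\rho$. For $H=G'$, it equals $\int(P_1\phi-\phi)\tilde q-\int\phi\,\cV^*\rho$. In both cases \eqref{eq:iterates}, with $k=L$ or $k=L+1$, bounds the right side by $C3^{-L}$ in absolute value.
\end{proof}

From now on, fix this $\delta$ and take $L=\lceil2\ln(1/h)\rceil$, so that $e^{-L}\le h^2$. For $\Gamma\in GL_d$, define
\[
U(t,x,\Gamma)=\int u(t+h\tau/\delta,\,x+\Gamma\xi)\,\rho(z)\dd z.
\]
A change of variables shows that $U$ is smooth. It is bounded on $[0,T]\times\R^d\times GL_d$, and so are its derivatives when $\Gamma$ stays in a compact set. By \eqref{eq:time} and $|u-u_0|\le Ch$,
\begin{equation}\label{eq:UU0}
\Big|U(t,x,\Gamma)-\int u_0(t,x+\Gamma\xi)\rho(z)\dd z\Big|\le Ch.
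\end{equation}

Let $\cG^a$ be the generator of time, the state and its derivative flow:
\[
\cG^a\Phi=\partial_t\Phi+D\Phi\,[(b,b'\Gamma)]+\frac12\sum_{j=1}^pD^2\Phi\,[(\sigma_j,\sigma_j'\Gamma),(\sigma_j,\sigma_j'\Gamma)].
\]
Here $D$ acts on $(x,\Gamma)$ and the coefficients are evaluated at $(t,x,a)$. We call $\Gamma$ \emph{admissible} at $(t,x)$ if $|\Gamma|\le1$ and, for all $a$ and $j$,
\begin{equation}\label{eq:admissible}
\max\big(h|\Gamma^{-1}b|,\ \sqrt h\,|\Gamma^{-1}\sigma_j|\big)\le\delta,
\qquad
\max\big(h|\Gamma^{-1}b'\Gamma|,\ \sqrt h\,|\Gamma^{-1}\sigma_j'\Gamma|\big)\le\delta/L.
\end{equation}

\begin{Proposition}\label{prop:generator}
If $t\in[0,T]$ and $\Gamma$ is admissible at $(t,x)$, then for all $a\in A$,
\[
\cG^aU(t,x,\Gamma)+f(t,x,a)\ge-C\big(h+|\Gamma|^4/h\big).
\]
\end{Proposition}

\begin{proof}
Let $\phi(z)=u(t+h\tau/\delta,x+\Gamma\xi)$ and $\tilde F(z)=F(\Gamma\xi)$. Both are bounded by $C(1+|z|)$. The vector fields
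\[
V_0(z)=\big(\delta,\ h\Gamma^{-1}(b+b'\Gamma\xi)\big),\qquad
V_j(z)=\big(0,\ \sqrt h\,\Gamma^{-1}(\sigma_j+\sigma_j'\Gamma\xi)\big)
\]
satisfy the hypotheses of Proposition \ref{prop:division}. By Brownian scaling, the associated diffusion from $z$ is $Z_r=(\tau+\delta r,\Gamma^{-1}Y_{hr}^{\Gamma\xi})$. Lemma \ref{lem:linearised} with $s=h\tau/\delta$ and $y=\Gamma\xi$ thus gives
\[
P_1\phi-\phi+h\bar P\tilde F\ge-C(h^2+|\Gamma|^4)(1+|z|^4).
\]
Integrate this inequality against $q$, using $0\le q\le2\rho$. By Proposition \ref{prop:division} and $e^{-L}\le h^2$,
\[
\int\phi\,\cV^*\rho+h\int\tilde F\rho\ge-C(h^2+|\Gamma|^4).
\]
Since $\rho$ is symmetric and $F$ is affine, $\int\tilde F\rho=f(t,x,a)$.

It remains to check that $\int\phi\,\cV^*\rho=h\,\cG^aU(t,x,\Gamma)$. If $u$ is replaced by a function in $C_c^\infty$, differentiation under the integral gives $h\,\cG^aU=\int(\cV\phi)\rho$, and the identity follows. In general, both sides are integrals of $u$ against Schwartz functions. These two functions must coincide, so the identity holds for our $u$.
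\end{proof}

\subsection{Choosing the ellipsoid}

Differentiate along $\epsilon\mapsto(I+\epsilon M)\Gamma$ for $M\in\{b',\sigma_1',\dots,\sigma_p'\}$. The inverse of this matrix is $\Gamma^{-1}(I+\epsilon M)^{-1}$, and its determinant is $\det(I+\epsilon M)\det\Gamma$. Hence there is $K_0\le C$ such that
\[
\cG^a|\Gamma|^2\le K_0|\Gamma|^2,\qquad
\big|\cG^a\ln|\det\Gamma|\big|\le K_0,\qquad
\cG^a|\Gamma^{-1}|^2\le K_0|\Gamma^{-1}|^2.
\]
For constants $K_1,K_2,K_3\ge1$, define the penalty
\[
\Pi(t,\Gamma)=K_1|\Gamma|^2-K_2h\ln\big|\det(\Gamma/\sqrt h)\big|+e^{K_0(T-t)}(K_3hL)^3|\Gamma^{-1}|^2.
\]
The time weight cancels the growth of the last term, so
\begin{equation}\label{eq:GPi}
\cG^a\Pi\le K_0\big(K_1|\Gamma|^2+K_2h\big).
\end{equation}
On $[0,T]\times\R^d$, set
\[
w(t,x)=\max_{\Gamma\in GL_d}\big\{U(t,x,\Gamma)-\Pi(t,\Gamma)\big\}.
\]
The function $U$ is bounded, and $\Pi\to\infty$ when a singular value of $\Gamma$ tends to $0$ or $\infty$. The maximum is therefore attained in a compact set independent of $(t,x)$. Consequently $w$ is bounded and Lipschitz for each fixed $h$.

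\begin{Proposition}\label{prop:selection}
One can choose $K_1,K_2,K_3$ and $h_0>0$, depending only on $d,p,T,C_0$, so that the following holds for $h\le h_0$. Every maximiser $\Gamma$ in the definition of $w(t,x)$ is admissible at $(t,x)$ and satisfies $|\Gamma|^2\le dK_2h$.
\end{Proposition}

\begin{proof}
In this proof, $C$ does not depend on $K_1,K_2,K_3$. We choose these constants in that order, and then take $h_0$ so small that for $h\le h_0$,
\begin{equation}\label{eq:smallh}
3e^{K_0T}(K_3hL)^3\le h^2,\qquad K_1^2\,dK_2h\le1.
\end{equation}
We suppress $(t,x)$ from the notation. Both $U$ and $\Pi$ are unchanged when $\Gamma$ is replaced by $\Gamma O$ with $O$ orthogonal, and so are the conclusions. We call such a replacement a rotation.

Let $\Gamma_\theta$ be $\Gamma$ with its first column $\mathsf c$ multiplied by $\theta$. By maximality,
\begin{equation}\label{eq:max}
\Pi(\Gamma)-\Pi(\Gamma_\theta)\le U(\Gamma)-U(\Gamma_\theta),\qquad\theta>0.
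\end{equation}
Since $\rho$ is even in $\xi_1$, \eqref{eq:UU0} gives
\begin{equation}\label{eq:US}
\Big|U(\Gamma_\theta)-\int S_t(x+\Gamma_0\xi,\ \theta\xi_1\mathsf c)\,\rho(z)\dd z\Big|\le Ch.
\end{equation}

\emph{Step 1: no axis is too long.}
Rotate so that the columns of $\Gamma$ are orthogonal and $\gamma=|\mathsf c|$ is the largest singular value. By \eqref{eq:shrink} and \eqref{eq:US}, $U(\Gamma)-U(\Gamma_{1/2})\le C(\gamma^2+h)$. Then \eqref{eq:max} and \eqref{eq:smallh} imply
\[
\tfrac34K_1\gamma^2-K_2h\ln2-h^2\gamma^{-2}\le C(\gamma^2+h).
\]
If $\gamma^2>K_2h$, this forces $\frac34K_1\le2C+2$. We choose $K_1=4(C+1)$. Then $\gamma^2\le K_2h$, and so $|\Gamma|^2\le dK_2h\le K_1^{-2}\le1$.

\emph{Step 2: the ellipsoid is wide in every noise direction.}
Suppose that $\sqrt h\,|\Gamma^{-1}\sigma_j|>\delta$ for some $a$ and $j$. Put $r=1/|\Gamma^{-1}\sigma_j|$, so that $r<\sqrt h/\delta$. Rotate by an orthogonal matrix whose first column is $r\Gamma^{-1}\sigma_j$. After this rotation, $\mathsf c=r\sigma_j(t,x,a)$.

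For $y=x+\Gamma_0\xi$, we have $|\sigma_j(t,y,a)-\sigma_j(t,x,a)|\le C|\Gamma||\xi|$. Lipschitz continuity and \eqref{eq:nokink} at the point $y$ give
\[
S_t(y,2\xi_1\mathsf c)\ge u_0(t,y)-C\big(h+r^2|\xi|^2+r|\Gamma||\xi|^2\big).
\]
By \eqref{eq:shrink}, also $S_t(y,\xi_1\mathsf c)\le u_0(t,y)+Cr^2|\xi|^2$. Hence \eqref{eq:US} and Step 1 yield
\[
U(\Gamma)-U(\Gamma_2)\le C\sqrt{K_2}\,h.
\]
Doubling a column doubles the determinant and halves a row of the inverse. Therefore
\[
\Pi(\Gamma)-\Pi(\Gamma_2)\ge K_2h\ln2-3K_1|\mathsf c|^2\ge(K_2\ln2-CK_1)h.
\]
We choose $K_2$ so large that these two bounds contradict \eqref{eq:max}. Thus $\sqrt h\,|\Gamma^{-1}\sigma_j|\le\delta$ for all $a$ and $j$.

\emph{Step 3: no axis is too short.}
Rotate so that the columns are orthogonal and $\gamma=|\mathsf c|$ is the smallest singular value. Since $u$ is Lipschitz in $x$, $U(\Gamma)-U(\Gamma_2)\le C\gamma$. By \eqref{eq:max},
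\[
\tfrac34(K_3hL)^3\gamma^{-2}-3K_1\gamma^2\le C\gamma.
\]
Step 1 gives $K_1\gamma\le1$, so $\gamma\ge K_3hL/C$. It follows that
\[
h|\Gamma^{-1}|\le\frac C{K_3L},\qquad\sqrt h\,|\Gamma^{-1}||\Gamma|\le\frac{C\sqrt{K_2}}{K_3L}.
\]
As $b,b'$ and $\sigma_j'$ are bounded, a large $K_3$ gives the remaining three bounds in \eqref{eq:admissible}.
\end{proof}

\subsection{Comparison with the value function}

Fix $K_1,K_2,K_3$ as in Proposition \ref{prop:selection} and absorb them into $C$.

\begin{Proposition}\label{prop:master}
For all $h\le h_0$, $x\in\R^d$ and $\gamma>0$,
\begin{equation}\label{eq:master}
\int v_h(x+\gamma\xi)\rho(z)\dd z\le v(x)+C\Big(h+\gamma^2+h\ln^+\frac{\sqrt h}\gamma+\frac{(hL)^3}{\gamma^2}\Big).
\end{equation}
\end{Proposition}

\begin{proof}
Let $\psi$ be smooth, and suppose that $w-\psi$ has a local maximum at $(t,x)\in[0,T)\times\R^d$. Let $\Gamma$ be a maximiser for $w(t,x)$. Then $U-\Pi-\psi$ has a local maximum at $(t,x,\Gamma)$, so $\cG^a(U-\Pi-\psi)\le0$ there. By Propositions \ref{prop:generator} and \ref{prop:selection} and by \eqref{eq:GPi}, for every $a\in A$,
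\[
\partial_t\psi+\cL^a\psi+f\ge\cG^aU+f-\cG^a\Pi\ge-Ch\quad\text{at }(t,x).
\]
At time $T$, a maximiser satisfies $|\Gamma|^2\le Ch$, and hence $\Pi(T,\Gamma)\ge-Ch$. Moreover, \eqref{eq:UU0}, the semiconcavity of $g$ and the symmetry of $\rho$ give $U(T,x,\Gamma)\le g(x)+Ch$. Thus $w(T,\cdot)\le g+Ch$.

We can now apply \ref{F2} to $w-Ch(1+T-t)$, and obtain $w(0,x)\le v(x)+Ch$. Since $w(0,x)\ge U(0,x,\gamma I)-\Pi(0,\gamma I)$, the claim follows from \eqref{eq:UU0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(1) We have $v_h\ge v$ because $\cA_h\subset\cA$. Take $\gamma=hL$ in \eqref{eq:master}. Since $v_h$ is Lipschitz, we get $v_h(x)\le v(x)+ChL$. This suffices when $\mu(x)\le h^{1/4}$, because then $L\le C\ell_h(x)$.

If $\mu(x)>h^{1/4}$, take $\gamma=\mu(x)\sqrt h$. By \eqref{eq:span} and the symmetry of $\rho$, the left side of \eqref{eq:master} is at least $v_h(x)-Ch$. Hence
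\[
v_h(x)-v(x)\le C\big(h+h\ln^+(1/\mu(x))+h^{3/2}L^3\big)\le Ch\,\ell_h(x).
\]

(2) Semiconcavity and $v_h\ge v$ give $2v_h(x+y)\ge v_h(x)+v(x+2y)-C|y|^2$. Put $y=\sqrt h\,\xi$, integrate against $\rho$, and use \eqref{eq:master} with $\gamma=\sqrt h$. By symmetry,
\begin{equation}\label{eq:second}
v_h(x)-v(x)\le Ch+\frac12\int\big[2v(x)-v(x+2\sqrt h\,\xi)-v(x-2\sqrt h\,\xi)\big]\rho(z)\dd z.
\end{equation}
This gives the bound $C(1+M)h$. The function $v$ is bounded and semiconcave, so a finite $M$ exists at almost every $x$ by Alexandrov's theorem.

(3) Multiply \eqref{eq:second} by a function $\varphi\ge\mathbf 1_B$ that is a translate of a fixed element of $C_c^\infty(\R^d)$, and integrate in $x$. Moving the second difference onto $\varphi$ bounds the last term by $Ch\|v\|_\infty\|D^2\varphi\|_{L^1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

In the following example, the agent pays for noise in order to move away from a concave kink of the cost. The available volatility grows like $e^{\lambda t}$, while the remaining weight of the kink decays like $e^{-\lambda t}$. In each time window of length $1/\lambda$, a burst of noise lasting a small fraction of $h$ earns an amount of order $h$. A burst lasting a full step never pays for itself.

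\begin{Lemma}\label{lem:example}
Let $T=1$, $h=1/n$, $\lambda\in[1/3,n]$ and $\varepsilon=e^{3\lambda}\sqrt h/6$. Let $\chi:[0,1]\to[0,1]$ be smooth with $\chi\ge1/4$ on $[1/4,3/4]$, and put
\[
\eta(t)=\chi(t)e^{-\lambda(2-t)},\qquad\kappa(t)=\varepsilon\lambda\chi(t)e^{-\lambda(1+t)}.
\]
Take $d=p=1$, $A=\{0,1\}\times\{-1,1\}$ and
\[
b=0,\qquad\sigma(t,x,a)=a_1\eta(t),\qquad f(t,x,a)=a_1-\kappa(t)a_2\sin x.
\]
If $g\in C_b^2(\R)$ and $|g''|\le e^{2\lambda}$, then $v_h(0)\ge g(0)$ and $v(0)\le g(0)-c_0\lambda h$, where $c_0>0$ is an absolute constant.
\end{Lemma}

\begin{proof}
Let $\alpha=(\alpha^1,\alpha^2)\in\cA_h$ and put $I=h\sum_k\E\,\alpha^1_{t_k}$. Since $\eta\le e^{-\lambda}$, It\^o's formula gives $\E g(X_1)\ge g(0)-I/2$. By the triangle inequality,
\[
\E|X_t|\le\sum_{t_k<t}\E[\alpha_{t_k}^1]\,\sqrt h\,e^{-\lambda(2-t_{k+1})}.
\]
We also have $\int_{t_k}^1\kappa\le\varepsilon e^{-\lambda(1+t_k)}$ and $\lambda h\le1$. Therefore
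\[
\int_0^1\kappa(t)\,\E|\sin X_t|\dd t\le\sum_k\E[\alpha^1_{t_k}]\,\sqrt h\,\varepsilon e^{-3\lambda+\lambda h}\le\frac e6\,I\le\frac I2.
\]
Hence $J(0,\alpha)\ge I-I/2+g(0)-I/2=g(0)$.

Now consider the relaxed control that gives $a_1=1$ the weight $\theta\in(0,1]$ and takes $a_2$ to be the sign of $\sin X_t$. Then $X_t$ is centred Gaussian with variance $s_t^2=\theta\int_0^t\eta^2\le1$. So $\E|\sin X_t|\ge c's_t$, where $c'$ denotes positive absolute constants. For $t\in[1/2,3/4]$,
\[
s_t^2\ge\frac\theta{16}\int_{t-1/4}^te^{-2\lambda(2-r)}\dd r\ge c'\,\frac\theta\lambda\,e^{-2\lambda(2-t)},
\]
and therefore $\kappa(t)\E|\sin X_t|\ge c'\sqrt{\theta\lambda h}$. Also $\E g(X_1)\le g(0)+\theta/2$. The relaxed cost is thus at most $g(0)+2\theta-3c_1\sqrt{\theta\lambda h}$ for an absolute constant $c_1\in(0,1]$. Take $\theta=c_1^2\lambda h$ and use \ref{F1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
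For fixed $\chi$ and $\varepsilon\le1$, the $C^k$ norms of $\eta$ and $\kappa$ are $\cO(\lambda^{k+1}e^{-\lambda})$. They are thus bounded in $\lambda$ and tend to zero as $\lambda\to\infty$.

(1) Define $\lambda$ by $e^{-2\lambda}=\max(\mu_0,h^{1/3})$. Then $\frac12\ln2\le\lambda\le\frac16\ln n$ and $\varepsilon\le1$. Let $g=0$, and let $\chi$ be affine with $\chi(0)=\mu_0e^{2\lambda}\in[0,1]$ and $\chi(1)=1$. Then $\mu(0)=\eta(0)=\mu_0$, and all derivatives are uniformly bounded. Since $\mu_0+h\ge e^{-6\lambda}$, we have $\ell_h(0)\le7\lambda$. Lemma \ref{lem:example} gives the claim.

(2) Add a second state coordinate $x_2$ that does not move. In the formulas for $\eta$ and $\kappa$, take $\chi=1$, $\varepsilon=1$ and $\lambda=1/(2\sin^2x_2)$, and set $\eta=\kappa=0$ where $\sin x_2=0$. These data are $C_b^\infty$ and do not depend on $n$. Given $n$, choose $x_2$ so that $\lambda=\frac13\ln(6\sqrt n)$. Lemma \ref{lem:example} then applies at the initial state $(0,x_2)$.

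(3) We use $p=2$ and data of the form
\[
\sigma=(a_1\bar\eta(t),\bar s(t)),\qquad f=a_1-\bar\kappa(t)a_2\sin x.
\]
The functions $\bar\eta,\bar s,\bar\kappa$ are built in stages, starting from zero, together with decreasing mesh sizes $h^{(k)}$, starting from $h^{(0)}=1$. Fix $\chi$ as in Lemma \ref{lem:example} with support in $(1/8,1)$.

At stage $k\ge1$, put $\tau=16^{-k}$. The functions built so far vanish on $[0,2\tau]$. First add to $\bar s$ a nonzero smooth bump supported in $(\tau,2\tau)$. On $[\tau,2\tau]$ the dynamics are uncontrolled and $a_1=0$ is optimal. So $V=v(\tau,\cdot)$ is a Gaussian convolution of $v(2\tau,\cdot)$, and belongs to $C_b^2(\R)$.

Next take a large integer $m$, and set $h^{(k)}=\tau/m$ and $\lambda=\frac13\ln(6\sqrt m)$. With $\varepsilon=1$, add $\tau^{-1/2}\eta(t/\tau)$ to $\bar\eta$ and $\kappa(t/\tau)$ to $\bar\kappa$ on $[0,\tau]$. This does not change $V$.

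The time $\tau$ is a grid point, and the grid value function at $\tau$ is at least $V$. By dynamic programming, the loss in the stage-$k$ problem is at least the loss in the problem on $[0,\tau]$ with terminal cost $V$. After rescaling time, the cost of the latter problem is $\tau$ times the cost in Lemma \ref{lem:example}, with $n=m$ and $g=V/\tau$. For large $m$ we have $|V''|/\tau\le e^{2\lambda}$, so the loss at $x=0$ is at least
\[
c_0\lambda h^{(k)}\ge\tfrac17c_0\,h^{(k)}\ln(1/h^{(k)}).
\]

By taking the bump small and then $m$ large, we also ensure that $h^{(k)}<h^{(k-1)}$ and that the functions added at stage $k$ have $C^k$ norm at most $2^{-k}h^{(k-1)}$. The construction then converges to $C_b^\infty$ data. All stages after $k$ together change the data by at most $h^{(k)}$ in the supremum norm. They therefore change the cost of every control by $\cO(h^{(k)})$, uniformly in the control. The claim follows along $h^{(k)}$ for large $k$.
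\end{proof}

\section{Proofs of Theorem \ref{thm:chatter} and Corollary \ref{cor:entropy}}\label{sec:consequences}

\begin{proof}[Proof of Theorem \ref{thm:chatter}]
Let $\mathcal M$ be the set of tuples $m=(m_0,\dots,m_{n-1})$ in $\cP(\R^d\times A)$ such that $m_0$ has state marginal $\delta_x$, and each $m_{k+1}$ has state marginal $\int\operatorname{Law}(X_h^{t_k,y,a})\,m_k(\mathrm dy,\mathrm da)$. This set is convex. It is tight because the coefficients are bounded, and it is weakly closed because the transition law is weakly continuous in $(y,a)$. So $\mathcal M$ is compact.

For $(f,g)\in\mathcal T$, define
\[
c_k(y,a)=\E\Big[\int_0^hf(t_k+r,X_r^{t_k,y,a},a)\dd r+\mathbf 1_{\{k=n-1\}}\,g(X_h^{t_k,y,a})\Big],
\qquad
\Lambda(m;f,g)=\sum_k\int c_k\dd m_k-\widetilde J^{f,g}(x,\nu).
\]
The function $\Lambda$ is affine and continuous in $m$, and linear in $(f,g)$. The set $\mathcal T$ is convex. For $\alpha\in\cA_h$, the laws of $(X_{t_k},\alpha_{t_k})$ form an element of $\mathcal M$ with $\sum_k\int c_k\dd m_k=J^{f,g}(x,\alpha)$. Fan's minimax theorem \cite{Fan}, \ref{F1} and Theorem \ref{thm:upper} therefore give
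\[
\min_{m\in\mathcal M}\sup_{\mathcal T}\Lambda
=\sup_{\mathcal T}\min_{m\in\mathcal M}\Lambda
\le\sup_{\mathcal T}\big(v_h^{f,g}(x)-v^{f,g}(x)\big)\le Ch\,\ell_h(x).
\]
Since $\mathcal T=-\mathcal T$, a minimiser $m$ satisfies the same bound for $\sup_{\mathcal T}|\Lambda|$. Let $\nu_k^h(y)$ be the conditional law of the action given the state $y$ under $m_k$. By induction on $k$, the execution of $\nu^h$ has state-action laws $m_k$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Let $\mathcal H$ denote relative entropy. The Gibbs variational formula states that
\begin{equation}\label{eq:gibbs}
\mathsf V_k(y)\le\int_A\mathsf Q_k(y,a)\,m(\mathrm da)+\varrho h\,\mathcal H(m\Vert\bar\nu),\qquad m\in\cP(A),
\end{equation}
with equality for $m=\nu_k^{h,\varrho}(y)$. Summing the equalities along the execution of $\nu^{h,\varrho}$, and using $\mathcal H\ge0$, gives $J(x,\nu^{h,\varrho})\le\mathsf V_0(x)$.

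Given $\alpha\in\cA_h$, define a grid control $\alpha'$ as follows. At time $t_k$, use fresh randomness to draw $\alpha'_{t_k}$ from $\bar\nu$ conditioned on the ball of radius $\varrho$ around $\alpha_{t_k}$. By (H.\ref{H2}), this law has relative entropy at most $C_0\ln(1/\varrho)$, and Gronwall's lemma gives $J(x,\alpha')\le J(x,\alpha)+C\varrho$. Summing \eqref{eq:gibbs} along the trajectory controlled by $\alpha'$ yields
\[
\mathsf V_0(x)\le J(x,\alpha)+C\varrho+C_0T\varrho\ln(1/\varrho).
\]
Take the infimum over $\alpha$ and apply Theorem \ref{thm:upper}(1).
\end{proof}

\appendix
\section{Proofs of technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:u0}]
For $t<T$ we have $\overline{t+h}=\bar t$, and dynamic programming shows that $u_0(t,x)$ is the minimum over $a$ of the right side of \eqref{eq:dpp}. For $t\ge T$ we have $u_0(t,x)=g(x)+C_1(t-T)$, and \eqref{eq:dpp} follows from \eqref{eq:terminal}.

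The extended data vanish for $t\le-1$, so $u_0(t,\cdot)=u_0(t+h,\cdot)$ for $t<-2$. It therefore suffices to prove the other statements for times at least $-2$. The horizon $\bar t-t$ is then at most $T+3$.

For $\phi\in\{b,\sigma\}$ and fixed $(t,a)$, (H.\ref{H1}) implies
\begin{equation}\label{eq:threepoint}
|\phi(x_+)+\phi(x_-)-2\phi(x_0)|\le C\big(|x_+-x_-|^2+|x_++x_--2x_0|\big).
\end{equation}
For $\phi\in\{f,g\}$, the same holds without the absolute value on the left. Fix a control. The Burkholder--Davis--Gundy inequality and Gronwall's lemma give, for $r\le T+3$,
\[
\E|X_r^{t,x}-X_r^{s,y}|^4\le C(|t-s|+|x-y|)^4,\qquad
\E|X_r^{t,x+y}+X_r^{t,x-y}-2X_r^{t,x}|^2\le C|y|^4,
\]
where the second estimate uses the first and \eqref{eq:threepoint}. So the cost of each control is $C$-Lipschitz and $C$-semiconcave in $x$. Both properties pass to infima, and hence to $u_0$ and $v$.

For \eqref{eq:time}, use the same control from times $s$ and $t$ in \eqref{eq:u0}. Over the shorter of the two horizons, the costs differ by at most $C|t-s|$. The horizons differ by at most $|t-s|+h$, and so do $\bar t$ and $\bar s$. Now apply \eqref{eq:terminal}. The same comparison shows that $u_0$ is continuous on each time interval where $\bar t-t$ is constant, so $u_0$ is Borel.
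\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $\Theta$ be the Fourier transform of a nonzero real radial $C_c^\infty$ function supported in the ball of radius $1/2$. Then $\Theta$ is entire, and it is real and radial on $\R^{1+d}$. The Paley--Wiener theorem gives $|\Theta(z+iy)|\le C\omega(z)e^{|y|/2}$.

The convolution $\rho_\infty=\Theta^2*\omega$ is entire, and radial on $\R^{1+d}$. The triangle inequality gives
\[
\omega(z)\,\omega(z-z')\le\omega(z')\le\omega(z)/\omega(z-z').
\]
Inserting these bounds in the convolution yields
\[
\rho_\infty(z)\ge\omega(z)/C,\qquad|\rho_\infty(z+iy)|\le Ce^{|y|}\omega(z).
\]
Hence $|\rho_\infty(z+\zeta)|\le Ce^{C|\zeta|}\rho_\infty(z)$ for all real $z$ and complex $\zeta$. By Cauchy's estimates, every derivative of $\rho_\infty$ is bounded on $\R^{1+d}$.

Set $\rho(z)=c_L\rho_\infty(z)\exp(-\sum_iz_i^2/L)$, where $c_L$ makes $\rho$ a probability density. Then $\rho$ is Schwartz on $\R^{1+d}$. Since $c_L$ decreases in $L$, the first bound of the lemma holds. Replacing $z$ by $z+\zeta$ multiplies the modulus of the Gaussian factor by at most $\exp((2|z||\zeta|+|\zeta|^2)/L)$. As $|\zeta|\le CL$, the second bound follows.
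\end{proof}

\end{document}
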